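# Immune-MCSA: The Price of Collusion Resistance in Truthful Double Multi-Channel Spectrum Auctions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chen, Huang and Huang asked how much efficiency a truthful double multi-channel spectrum auction must give up to resist collusion. We answer this question when buyers occupy $Z$ sites with an arbitrary conflict graph and types are independent with known priors. A cartel of at most $t$ traders shares information and money but does not see the other bids. Our auction, Immune-MCSA, is dominant-strategy truthful, ex-post individually rational and ex-post budget balanced, and no such cartel can increase its expected joint utility. If per-channel values are at most 1, each trader deals in at most $D$ channels, and the optimum trades $k$ channels on average, it loses $O(Z\sqrt{Dk(t+\ln ZD)})$ in expected efficiency. For $t\ge3$, the square-root dependence on $t$, $D$ and $k$ is necessary. For fixed $t\ge2$ and regular markets with $n$ sellers and $n$ buyers per site, we determine the least loss of any truthful, cartel-proof randomized auction: it is $(c_t+o(1))\sqrt n$. When the binding interference constraints are linearly independent, $c_t$ is the largest zero of the Hermite polynomial of degree $\lceil t/2\rceil$ times an explicit market constant. We do not claim polynomial running time.

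## I. INTRODUCTION

A double spectrum auction leases idle channels from their owners to new users, and gives one channel to several users when they do not interfere. TRUST [1] and its multi-channel successor True-MCSA [2] adapt McAfee's design [3] to this setting. They aim at economic robustness, meaning truthfulness, individual rationality and budget balance.

These properties say nothing about groups. In such auctions a losing bid sets the winners' price, so a winner can pay the loser to change it. The authors of [2] closed by asking how to resist collusion and how this trades off against efficiency.

If a cartel can exchange money and knows all other bids, essentially only posted prices resist it [4], [5], and posted prices alone cannot match random demand with random supply. In the sealed-bid model of [2], however, nobody sees the other bids. We show that this is enough for exact collusion resistance, and we determine its cost. Assuming independent types with known priors, we make three contributions.

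(1) **We find the exact tradeoff in large regular markets** (Theorem 6). For every conflict graph of sites and every fixed cartel size $t\ge2$, we identify the coefficient of $\sqrt n$ in the optimal loss. When the binding interference constraints are linearly independent, the optimal loss is

$$h_t\sum_{\text{binding constraints}}(\text{shadow price})\times(\text{standard deviation of excess demand})+o(\sqrt n),$$

where $h_t$ is the largest zero of the Hermite polynomial $He_{\lceil t/2\rceil}$. For example, take $n$ buyers and $n$ sellers with one channel each, no reuse, and types uniform on $[0,1]$. The optimal loss is $h_t\sqrt{n/8}+o(\sqrt n)$, whereas McAfee's auction loses at most one trade.

(2) **We design an economic-robust, cartel-proof auction for arbitrary priors** (Theorems 1–4). A buyer's price and quantity are both private. Cartels may mix buyers and sellers and may contain a constant fraction of the market.

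(3) **We prove a lower bound for growing cartels** (Theorem 5). It shows that the square-root growth of the loss cannot be improved, even if the auctioneer may run a deficit.

Section II gives the model, Section III the auction and its properties, and Section IV the efficiency results. Section V discusses related works and Section VI concludes.

## II. PRELIMINARIES

### A. Problem Model

Each buyer occupies one of $Z$ sites, which are the vertices of a known graph $H$. Two buyers conflict if their sites are equal or adjacent. Channels are homogeneous. A channel bought from a seller can be given to any set of non-conflicting buyers, or left idle. Let $P$ be the convex hull of the indicator vectors of the independent sets of $H$. We call the sellers *class* $0$ and the buyers at site $z$ class $z$.

Trader $i$ has a type $\theta_i=(v_i,d_i)$ with $d_i\in\{1,\dots,D\}$.

- A buyer values $x$ channels at $v_i\min(x,d_i)$, where $v_i\in[0,1]$. Both parameters are private.
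- A seller has a private per-channel cost $v_i\in[0,Z]$ and, as in [2], a known capacity $d_i$.

Types are independent and their distributions are known. An auction may be randomized, has bounded payments, and never trades more than a declared quantity. Utilities are quasi-linear.

Let $x_i$ be the quantity traded by $i$, taken to be negative for sellers. The *auction efficiency* is $\mathbb E\sum_iv_ix_i$. Let OPT be its maximum without incentive or budget constraints, and let $k^*$ be the expected number of channels bought in an optimal allocation. The *loss* of an auction is OPT minus its efficiency.

### B. Design Goals

(1) *Truthfulness.* Whatever the others report, a true report maximizes a trader's utility, averaged over the auction's coins. Our auctions satisfy this for every outcome of the coins.

(2) *Individual Rationality.* A truthful trader never has negative utility.

(3) *Ex-post Budget Balance.* The auctioneer never pays more than it collects.

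(4) *$t$-Cartel-Proofness.* For every set $T$ of at most $t$ traders and all types $\theta_T$, truthful reporting maximizes the members' expected total utility. The expectation is over the coins and the truthful reports of the traders outside $T$.

Summing utilities allows arbitrary side payments. The auctioneer belongs to no cartel, and channels are not resold outside the auction. Throughout, $t\ge2$ and $L=t+\ln(ZD)$.

A function of independent coordinates has *degree at most $m$* if it is a sum of bounded functions of at most $m$ coordinates each. It is *immune* if fixing any $t-1$ or fewer coordinates, to any values, leaves its expectation unchanged.

## III. IMMUNE-MCSA: CONCEPT AND DESIGN

### A. Concept

Each trader faces a posted price and a cap on its quantity. The cap must depend on the other bids, because supply or money can run short. We make the *distribution* of the cap immune, so that to a cartel the auction looks like posted prices with a lottery that it cannot influence.

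Channels are traded one at a time from queues, which preserves truthfulness and the budget. Shortages are rare, but a cartel could still alter their probability. We remove this influence by adding a few artificial shortages, absorbed by reserves of channels and money.

### B. Design

**Step I: Posted Prices**

The input is a *plan*, which consists of numbers $k,s>0$, a vector $a\in kP$, and prices. Site $z$ is *open* if $a_z\ge24s$, and buyers at other sites do not trade. Sellers have a price $p_0\ge 0$, and each open site has a price $p_z\in[0,1]$. We require

$$40\sqrt{DLk}\le s\le k/100,\qquad \sum_{z\text{ open}}p_za_z-p_0k\ge50Zs. \tag{1}$$

Trader $i$ *requests* $y_i=d_i$ units if trading at its price is profitable according to its report, and $y_i=0$ otherwise. Ties are broken by independent coins specified in the plan. We also require the expected total request of class $w$ to equal $\ell_w$, where $\ell_0=k$ and $\ell_z=a_z-8s$ for open $z$. Section IV-A chooses a plan.

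Put

$$\delta=1360\,Z\,\frac Ds\exp\Big(7t-\frac{s^2}{136Dk}\Big).$$

From (1) we get $p_0\le Z$, $s\ge4D$ and $\delta\le1360e^{-4t}/s\le1/(2s)$.

**Step II: Reuse Schedule**

Fix independent sets $I_1,\dots,I_{\lfloor k\rfloor}$ such that the number $n_z(r)$ of occurrences of $z$ among the first $r$ satisfies

$$|n_z(r)-ra_z/k|\le s\quad\text{for all }z,r. \tag{2}$$

To see that they exist, sample the sets independently with marginals $a/k$. By Hoeffding's maximal inequality, (2) fails with probability at most $2Ze^{-2s^2/k}<1$.

Delete the closed sites. Let $k'=\lfloor k/2\rfloor$ and $R=\lceil2s\rceil$. The schedule starts with $I_1,\dots,I_{k'}$, sorted by non-increasing $\sum_{z\in I}p_z$. It continues with $R$ empty sets and then the remaining sets in their original order.

**Step III: Queue Matching**

Give each trader an independent uniform time $\tau_i\in[0,1]$. Queue the requested units of each class by these times, keeping each trader's units together.

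A round with scheduled set $I$ buys the first unit in the sellers' queue at price $p_0$. It sells that channel, at price $p_z$, to the first unit of each nonempty queue $z\in I$. Served units leave their queues. The round is executed only if the sellers' queue is nonempty and the auctioneer's resulting balance is at least $0$. After the first $k'+R$ rounds, the required balance rises to $2Zs$. Matching stops at the first round that cannot be executed, or when the schedule ends.

The *cap* $\kappa_i$ is the number of units that $i$ would trade if it requested $D$.

**Step IV: Equalization and Pricing**

Mark each trader independently with probability $4D\delta$. Give each marked trader a uniform level in $\{0,\dots,D-1\}$. Let $G_i$ be the event that the following conditions hold with $\gamma=(1-\tau_i)/8$:

- (G1) In every queue $w$, the traders other than $i$ request at least $(1-\gamma)\ell_w-s$ units.
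- (G2) In the queue $w$ of $i$, the traders ahead of $i$ request at most $(1-\gamma)\ell_w+s-D$ units.
- (G3) In every queue, the marked traders other than $i$ request at most $2s-D$ units.

If $i$ is marked with level $j$ and $G_i$ holds, lower its cap to $j$ with probability $\eta_{ij}(y_{-i})$. The functions $\eta_{ij}$ are chosen in Theorem 3. The matching is not rerun. Each trader trades the minimum of its request and its final cap, at its posted price.

### C. Proof of Auction Properties

**1) Proof of Feasibility and Ex-post Budget Balance:**

**Lemma 1**: Suppose that (G1) and (G2) hold for $i$ with some $\gamma\in[0,1/8]$. Whatever $i$ requests, Step III serves $i$ in full, executes all $R$ empty rounds, and ends with balance at least $2Zs$.

**Proof**: First suppose that the sellers' queue never runs out. After $r+R$ rounds, where $k'\le r\le(1-\gamma)k$, each open site has received at least $ra_z/k-9s$ units, by (G1) and (2). Since $r\ge k/3$ and $R\le3s$, the balance is at least

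$$50Zs/3-9Zs-3Zs\ge2Zs.$$

No site runs out during the first $k'$ rounds, because $a_z/2+s\le\frac78a_z-8s\le(1-\gamma)\ell_z-s$. The increments of the balance over the first $k'+R$ rounds are therefore non-increasing. Their sum is positive, so every partial sum is nonnegative. Hence the budget test does not stop any of the first $\lfloor(1-\gamma)k\rfloor+R$ rounds.

If $i$ is a seller, these rounds cover its units by (G2). For any $i$, (G1) ensures that at least $\lfloor(1-\gamma)k-s\rfloor\ge k'+R$ rounds are executed. They use $I_1,\dots,I_r$ with $r\ge(1-\gamma)k-4s$. So each open site $z$ is offered at least $(1-\gamma)a_z-5s\ge(1-\gamma)\ell_z+s$ channels. By (G2), a buyer $i$ is served in full. □

**Theorem 1**: Immune-MCSA is interference-free and ex-post budget balanced for all reports and coins.

**Proof**: If no cap is lowered, both claims follow from Step III. Otherwise some $G_i$ holds. By (G3), at most $2s$ units are withdrawn from each queue. By Lemma 1, the $R\ge2s$ idle channels replace those withdrawn by sellers, and the balance of $2Zs$ covers the revenue lost from buyers. □

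**2) Proof of Individual Rationality and Truthfulness:**

**Theorem 2**: Immune-MCSA is individually rational and truthful for every outcome of the coins.

**Proof**: The runs of Step III in which $i$ requests $y$ and $D$ agree until its $y$-th unit is served. Thus $i$ trades $\min(y,\kappa_i)$ units in Step III. Neither $\kappa_i$ nor its reduction in Step IV depends on the report of $i$. With a fixed price and a fixed cap, the truthful request is optimal and gives nonnegative utility. □

**3) Proof of Cartel-Proofness:**

We first show that Chernoff bounds survive reweighting by a low-degree function.

**Lemma 2**: Let $S=\sum_jS_j$, where $S_j\in[0,D]$ depends only on the $j$-th of a family of independent coordinates, and let $\mathbb ES\le K$. If $q$ has degree at most $m\ge1$, then for $u>0$,

$$\mathbb E\big[|q|\,\mathbf 1\{S-\mathbb ES\ge u\}\big]\le\exp\Big(7m-\frac{u^2}{D(16K+2u)}\Big)\mathbb E|q|.$$

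The same bound holds for the event $S-\mathbb ES\le-u$.

**Proof**: By scaling, assume $D=1$ and $\mathbb E|q|=1$. Let $T_\rho$ be the averaging operator that keeps each coordinate with probability $\rho$ and otherwise resamples it. It is positivity-preserving and self-adjoint. Pointwise, $T_\rho q$ is a polynomial in $\rho$ of degree at most $m$. Interpolation at the nodes $\rho_l=l/(4m)$, $0\le l\le m$, gives $q=\sum_lb_lT_{\rho_l}q$, where

$$\sum_l|b_l|\le\sum_l\frac{(4m)^m}{l!\,(m-l)!}\le(8e)^m.$$

Fix $|\lambda|\le1$ and put $F=e^{\lambda(S-\mathbb ES)}$, $\mu_j=\mathbb ES_j$ and $X_j=S_j-\mu_j$. We have $X_j^2\le X_j+2\mu_j$ and $\mathbb EX_j^2\le\mu_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\rho e^{\lambda X_j}+(1-\rho)\mathbb Ee^{\lambda X_j}\le\exp\big(\rho(1+\lambda)\lambda X_j+2\lambda^2\mu_j\big).$$

Multiplying over $j$ gives $T_\rho F\le e^{2\lambda^2K}F^{\rho(1+\lambda)}$. For $\rho\le1/4$, the power $\rho(1+\lambda)$ lies in $[0,1/2]$. Put $M=\mathbb E[|q|F]$. By Jensen's inequality,

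$$M\le\sum_l|b_l|\,\mathbb E[|q|\,T_{\rho_l}F]\le(8e)^me^{2\lambda^2K}\max(1,\sqrt M).$$

Hence $M\le e^{7m+4\lambda^2K}$. Apply Markov's inequality with $\lambda=\pm u/(8K+u)$. □

**Lemma 3**: For every $q(y_{-i})$ of degree at most $t-1$,

$$\mathbb E\big[|q|\,\mathbf 1\{G_i\text{ fails}\}\big]\le\delta\,\mathbb E|q|.$$

This remains true if the request distributions are perturbed so that each queue's expected total changes by at most $D$.

**Proof**: Condition on $\tau_i$, and treat each other trader's request, time and mark as one coordinate. A violation of (G1) or (G2) in queue $w$ is a deviation of at least $u=\gamma\ell_w+s/2$ in a sum with mean at most $2\ell_w$. For (G2), this uses $\tau_i=1-8\gamma$. Since $u\le\ell_w\le k$, the fraction in the exponent of Lemma 2 is at least

$$\frac{s^2}{136Dk}+\frac{\gamma s}{34D}. \tag{3}$$

A violation of (G3) is a deviation of at least $s/2$ in a sum with mean at most $8D\delta k\le s$. The fraction is then at least $s/(68D)$, which exceeds (3).

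There are at most $2Z+3\le5Z$ conditions. Finally, $\gamma$ is uniform on $[0,1/8]$, so $\mathbb Ee^{-\gamma s/(34D)}\le272D/s$. □

The next lemma turns approximate immunity into exact immunity.

**Lemma 4**: On a finite product space with full support, let $f$ be real-valued and let $g$ take values in $[0,1]$. Suppose that, for constants $c$ and $\epsilon>0$, every $q$ of degree at most $t-1$ satisfies

$$|\mathbb E[q(f-c)]|\le\epsilon\,\mathbb E|q|,\qquad\mathbb E[|q|(1-g)]\le\tfrac14\mathbb E|q|.$$

Then there is a function $\eta$ with values in $[0,1]$ such that $f+4\epsilon\eta g$ is immune with mean $c+2\epsilon$.

**Proof**: As $\eta$ varies, the linear functionals $q\mapsto\mathbb E[q(f+4\epsilon\eta g)]$ form a compact convex set. We need this set to contain $q\mapsto(c+2\epsilon)\mathbb Eq$. By separation, it suffices to reach at least this value for each $q$ individually. The choice $\eta=\mathbf 1\{q>0\}$ gives at least

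$$c\,\mathbb Eq-\epsilon\,\mathbb E|q|+4\epsilon\,\mathbb Eq_+-\epsilon\,\mathbb E|q|=(c+2\epsilon)\mathbb Eq.\qquad\square$$

**Theorem 3**: The functions $\eta_{ij}$ can be chosen so that Immune-MCSA is $t$-cartel-proof and each final cap is below $D$ with probability $2D\delta$.

**Proof**: Fix $i$ and $j<D$. Let $f=\Pr[\kappa_i=j\mid y_{-i}]$ and $g=\Pr[G_i\mid y_{-i}]$. Neither depends on any $\eta$, and Lemma 1 gives $f\le1-g$. Given $y_{-i}$, the final cap equals $j$ with probability $f+4\delta\eta_{ij}g$. By Lemmas 3 and 4, with $c=0$ and $\epsilon=\delta$, this function can be made immune with mean $2\delta$.

If some requests have probability zero, mix every request distribution with the uniform distribution on $\{0,\dots,D\}$. Let the mixing weight tend to zero, and take a convergent subsequence of the resulting $\eta_{ij}$. The finitely many immunity equations hold in the limit, including those that fix requests of probability zero.

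Thus, whatever a cartel reports, each member's cap has the same distribution. Each member's expected utility depends only on its own report, and the true report maximizes it. □

## IV. AUCTION EFFICIENCY

### A. A Guarantee for All Priors

**Theorem 4**: Every market of Section II has a truthful, individually rational, ex-post budget balanced and $t$-cartel-proof auction with loss at most

$$6000\,Z\sqrt{Dk^*(t+\ln(ZD))}.$$

**Proof**: Let $V_z(b)$ be the greatest expected value obtainable by serving an expected $b$ units at site $z$, ignoring interference. Let $C(k)$ be the least expected cost of an expected $k$ channels. Both are defined up to the total expected quantity of their class and are attained by threshold rules. The function $V_z$ is concave with slopes in $[0,1]$, and $C$ is convex. With $s(k)=40\sqrt{DLk}$, maximize

$$J(k,a)=\sum_zV_z(a_z)-C(k)-150Zs(k)\quad\text{subject to }a\in kP.$$

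The expected quantities of the optimal allocation are feasible, so $\max J\ge\mathrm{OPT}-150Zs(k^*)$. It suffices to achieve efficiency $\max J$. If this is not positive, trade nothing.

Otherwise let $(k,a)$ be a maximizer and put $s=s(k)$. Since $\sum_zV_z(a_z)\le Zk$, we have $s<k/150$. Scaling $(k,a)$ down cannot increase $J$. In terms of left derivatives, this gives

$$\sum_za_zV_z'(a_z)-kC'(k)\ge75Zs.$$

Set $p_0=C'(k)$ and, for open sites, $p_z=V_z'(\ell_z)\ge V_z'(a_z)$. Break ties so that the expected requests equal $\ell_w$. Closed sites contribute at most $24Zs$ to the sum, so (1) holds.

The requests have expected cost $C(k)$ and expected value at least $\sum_zV_z(a_z)-24Zs$. By Theorem 3, the caps remove at most $2D\delta\cdot Zk\le Zs$ of value, and they can only reduce cost. The efficiency is therefore at least $J(k,a)$. □

### B. What Cartel-Proofness Forces

The next lemma shows that every truthful, cartel-proof auction has the kind of immunity used in our design.

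**Lemma 5**: Suppose that each $v_i$ has no atoms. In every truthful, $t$-cartel-proof auction, every $q(\theta)$ of degree at most $t-1$ satisfies

$$\mathbb E[q\,x_i]=\mathbb E\big[\mathbb E[q\mid\theta_i]\,x_i\big].$$

**Proof**: For $j\in T$ and $|T|\le t$, let $U_j^T(\theta_T)$ and $x_j^T(\theta_T)$ be the expected truthful utility and quantity of $j$ with $\theta_T$ fixed.

Fix $i\in T$. Truthfulness makes $U_i^T$ convex in $v_i$ with subgradient $x_i^T$. Cartel-proofness gives the same conclusion for $\sum_{j\in T}U_j^T$. Their difference is therefore constant in $v_i$. For a buyer it is also constant in $d_i$, since all types with $v_i=0$ have the same valuation. Hence $\sum_{j\in T\setminus i}U_j^T$ does not depend on $\theta_i$.

We show by induction on $|T|$ that $\Delta_j=U_j^T-U_j^{\{j\}}$ vanishes. Let $|T|\ge2$. By induction, $\Delta_j$ has mean zero over $\theta_i$ for $j\ne i$. The sum $\sum_{j\ne i}\Delta_j$ does not depend on $\theta_i$, so it is zero. This holds for every $i\in T$, which forces every $\Delta_j=0$.

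Thus $x_i^T$ and $x_i^{\{i\}}$ are subgradients of the same convex function of $v_i$, and they agree almost surely. The lemma follows for a function of $\theta_S$ with $|S|\le t-1$ by taking $T=S\cup\{i\}$, and then for all $q$ by linearity. □

We also need an accounting identity. Let $u=(u_0,\dots,u_Z)$ list the signed totals traded by the classes. Take any price vector $p^\circ$, and write $p_i^\circ$ for the price of the class of $i$. Let $x_i^\circ$ be the signed quantity that $i$ prefers at this price, and put $B=\sum_i\mathbb E[(v_i-p_i^\circ)x_i^\circ]$. Then

$$\text{efficiency}=B-\sum_i\mathbb E\big[|v_i-p_i^\circ|\,|x_i-x_i^\circ|\big]+\mathbb E\langle p^\circ,u\rangle. \tag{4}$$

### C. Impact of the Cartel Size

**Theorem 5**: Let $H$ have an independent set of $\alpha$ sites, and let $n$ be even. Place $n$ buyers at each of these sites, with values uniform on $[0,1]$, and none elsewhere. Take $n$ sellers with costs uniform on $[0,\alpha]$, and let every $d_i=D$. For $3\le t\le n/2$, every truthful, $t$-cartel-proof auction has loss at least

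$$\alpha D(\sqrt{tn}-5)/20.$$

For $t=2$, the loss is $\Omega(\alpha D\sqrt{n/\ln n})$.

Here $k^*\le nD$, and $\alpha$ can be taken at least $Z/\chi(H)$. For bounded chromatic number and $t\ge3$, Theorem 4 is thus tight in this range up to a factor $O(\sqrt{1+\ln(ZD)/t})$.

**Proof**: Use $p_z^\circ=1/2$ and $p_0^\circ=\alpha/2$, so that $B=\alpha nD/4$. Trading the best half of every class gives $\mathrm{OPT}\ge B-\alpha D/4$, since the $j$-th of $n$ uniform order statistics has mean $j/(n+1)$. Let $W_z=-u_0-u_z\ge0$ count the purchased channels unused at site $z$. Then $\langle p^\circ,u\rangle=-\frac12\sum_zW_z$, summed over the $\alpha$ sites.

Fix such a site $z$. For its buyers, put $\varepsilon_i=\operatorname{sign}(v_i-1/2)$ and $S=\sum_i\varepsilon_i$. Let $e_l$ be the $l$-th elementary symmetric polynomial in these signs, normalized so that $\mathbb Ee_l^2=1$. Set $m=\lfloor(t-1)/2\rfloor$ and $q=(e_{m-1}+e_m)^2/2$.

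Then $q\ge0$ has degree at most $t-1$, with $\mathbb Eq=1$ and $\mathbb E[qS]=\sqrt{m(n-m+1)}$. By symmetry, $\mathbb E[q\mid\theta_i]=1+\beta\varepsilon_i$ at site $z$, where $\beta=\sqrt{m(n-m+1)}/n\le1/2$. Applying Lemma 5 to $\mathbb E[qW_z]\ge0$ gives

$$\mathbb EW_z\ge\beta\sum_{i\text{ at }z}\mathbb E[\varepsilon_ix_i]=\frac{\beta nD}2-\beta\sum_{i\text{ at }z}\mathbb E|x_i-x_i^\circ|. \tag{5}$$

Substitute (5) into (4), and use $|x_i-x_i^\circ|\le D$ and $\mathbb E(\beta/2-|v_i-1/2|)_+=\beta^2/4$. The efficiency is at most $B-\alpha nD\beta(1-\beta)/4$. The first claim follows because $n\beta\ge\sqrt{3tn}/4$.

For $t=2$, Lemma 5 gives $\sum_i\mathbb E[\varepsilon_ix_i]=-\mathbb E[SW_z]$. Take $\beta=1/(2\sqrt{n\ln n})$. Since $W_z\le nD$ and $\Pr[S<-1/\beta]\le n^{-2}$, the right side is at most $\mathbb EW_z/\beta+D$. So (5) holds up to an additive $\beta D$, and the same calculation applies. □

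### D. The Exact Tradeoff

Fix $H$, $D$, $t$ and one prior for each class. Let every class contain $n$ traders, and let the sellers have a common capacity.

Each facet of $P$ other than a nonnegativity constraint has the form $\sum_z\nu_za_z\le1$ with $0\le\nu_z\le1$. Write $\nu=(1,\nu_1,\dots,\nu_Z)$. Every feasible outcome satisfies $\langle\nu,u\rangle\le0$. Conversely, integer totals with all $u_z\ge0$ can be assigned without interference if

$$\langle\nu,u\rangle\le-Z\quad\text{for all }\nu. \tag{6}$$

Indeed, an optimal fractional coloring uses at most $Z$ independent sets, and their weights can be rounded up.

Given prices $p^\circ$, let $u_w^\circ$ and $\sigma_w^2$ be the mean and variance of $x_i^\circ$ in class $w$. We call the market *regular* if some $p^\circ$ satisfies the following two conditions.

- *The prices are competitive.* We have $\langle\nu,u^\circ\rangle\le0$ for all $\nu$. Moreover, $p^\circ$ lies in the cone $N$ generated by the *binding* vectors $\nu^1,\dots,\nu^m$, those for which equality holds.
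- *The priors are smooth.* Each $p_w^\circ$ is interior to its value range, and every $d\in\{1,\dots,D\}$ has positive probability for buyers. Given $d_i$, the value $v_i$ has a bounded density that is bounded away from zero near $p_w^\circ$.

Let $\zeta\in\mathbb R^{Z+1}$ have independent centered Gaussian coordinates with variances $\sigma_w^2$. Define

$$c_t=\sup\big\{\mathbb E\langle Q(\zeta),\zeta\rangle:\ Q:\mathbb R^{Z+1}\to N\text{ is a polynomial map},\ \deg Q\le t-1,\ \mathbb EQ(\zeta)=p^\circ\big\}.$$

Let $h_t$ be the largest zero of $He_{\lceil t/2\rceil}$, where the $He_l$ are the orthogonal polynomials of the standard Gaussian. Thus $h_2=0$, $h_3=h_4=1$, $h_5=h_6=\sqrt3$, and $h_t\sim\sqrt{2t}$ [17].

**Theorem 6**: In a regular market, the infimum of the loss over all truthful, $t$-cartel-proof auctions is $(c_t+o(1))\sqrt n$. The same holds if individual rationality and ex-post budget balance are also required. If the binding vectors are linearly independent and $p^\circ=\sum_j\pi_j\nu^j$, then

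$$c_t=h_t\sum_{j=1}^m\pi_j\Big(\sigma_0^2+\sum_z(\nu_z^j)^2\sigma_z^2\Big)^{1/2}. \tag{7}$$

Linear independence always holds when $H$ is chordal. The constraints then correspond to the maximal cliques, which can be ordered so that each contains a new vertex.

**Proof**: We evaluate $c_t$ and OPT, prove the lower bound, and then construct a matching auction.

**(1) Evaluating the constant**

Let $X$ be a standard Gaussian and let $q\ge0$ be a univariate polynomial of degree at most $t-1$. Its degree is even, so it is at most $2\lceil t/2\rceil-2$. Gauss quadrature at the zeros of $He_{\lceil t/2\rceil}$ has positive weights and is exact through degree $2\lceil t/2\rceil-1$ [17]. Hence

$$\mathbb E[Xq(X)]\le h_t\,\mathbb Eq(X),$$

with equality for $q(X)=(He_{\lceil t/2\rceil}(X)/(X-h_t))^2$. The inequality extends to nonnegative polynomials in $\zeta$ when $X$ is a standardized linear form in $\zeta$, because Gaussian conditioning does not increase degree.

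Every coordinate of an admissible $Q$ is nonnegative, so $c_t\le h_t\sum_wp_w^\circ\sigma_w<\infty$. Under linear independence, the admissible maps are exactly $Q=\sum_jq_j\nu^j$ with $q_j\ge0$, $\deg q_j\le t-1$ and $\mathbb Eq_j=\pi_j$. Optimizing each term gives (7).

**(2) Evaluating OPT**

By (4), $\mathrm{OPT}\le B$. Conversely, serve the best $\lfloor nu_z^\circ\rfloor$ units at each site (all of them if there are fewer), and buy the cheapest $\lceil-nu_0^\circ\rceil+Z$ channels. This satisfies (6). By Hoeffding's inequality, except with probability $n^{-\omega(1)}$, every cutoff value is within $n^{-0.4}$ of its price. The sum in (4) is therefore $O(n^{0.2})$, and $\mathbb E\langle p^\circ,u\rangle=O(1)$. Thus $\mathrm{OPT}=B-o(\sqrt n)$.

**(3) The lower bound**

Fix an admissible $Q$. Let $\bar u$ list the class totals of the $x_i^\circ$, and put $\zeta_n=(\bar u-nu^\circ)/\sqrt n$. Feasibility gives $\langle Q(\zeta_n),u\rangle\le0$. Writing $w(i)$ for the class of $i$, we obtain

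$$-\mathbb E\langle p^\circ,u\rangle\ge\mathbb E\langle Q(\zeta_n)-p^\circ,\bar u\rangle+\sum_i\mathbb E\big[(Q_{w(i)}(\zeta_n)-p_i^\circ)(x_i-x_i^\circ)\big].$$

Every vector in $N$ is orthogonal to $u^\circ$. The first term is therefore $\sqrt n\,(\mathbb E\langle Q(\zeta),\zeta\rangle+o(1))$.

In the $i$-th summand, Lemma 5 lets us replace $Q_{w(i)}(\zeta_n)$ by its expectation given $\theta_i$. Each fixed moment of $\zeta_n$ is within $O(n^{-1/2})$ of the Gaussian moment, even when one type is fixed. So this conditional expectation differs from $p_i^\circ$ by at most some $\beta=O(n^{-1/2})$. By (4),

$$B-\text{efficiency}\ge\sqrt n\,\big(\mathbb E\langle Q(\zeta),\zeta\rangle+o(1)\big)-D\sum_i\mathbb E(\beta-|v_i-p_i^\circ|)_+.$$

The last sum is $O(n\beta^2)=O(1)$. Taking the supremum over $Q$ proves the lower bound.

**(4) A correction with no low-degree part**

Fix $\epsilon>0$. We claim that there is a continuous $\psi:\mathbb R^{Z+1}\to\mathbb R^{Z+1}$ of at most linear growth, with $\psi_0=0$ and mean $\mu=\mathbb E\psi(\zeta)$, such that:

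- (a) $\sup_{\xi}\max_j\langle\nu^j,\xi+\psi(\xi)\rangle<0$;
- (b) each coordinate of $\psi(\zeta)-\mu$ is orthogonal to all polynomials in $\zeta$ of degree at most $t-1$;
- (c) $\langle p^\circ,\mu\rangle\ge-c_t-\epsilon$.

Consider two nonempty convex sets of linear functionals on the polynomial maps $Q$ of degree at most $t-1$. The first consists of the functionals $Q\mapsto\mathbb E\langle Q(\zeta),F(\zeta)\rangle$, where $F$ is bounded and continuous and $\sup_{\xi}\max_j\langle\nu^j,F(\xi)\rangle<0$. The second consists of the functionals $Q\mapsto\mathbb E\langle Q(\zeta),\zeta+\mu\rangle$, where the vector $\mu$ satisfies (c).

Suppose that the sets are disjoint. The first is a cone, so some $Q\ne0$ is nonpositive on it and nonnegative on the second. Approximate $F$ by a bump function times any vector in the polar cone of $N$. This shows that $Q$ takes values in $N$. Nonnegativity over the half-space (c) forces $\mathbb EQ(\zeta)=bp^\circ$ with $b\ge0$.

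We have $b>0$, since $0\le Q_z\le Q_0$ and $Q\ne0$. After scaling to $b=1$, we get $\mathbb E\langle Q(\zeta),\zeta\rangle\ge c_t+\epsilon$, a contradiction.

The sets therefore meet, and the corresponding $\psi(\xi)=F(\xi)-\xi$ satisfies (a)–(c). Subtracting $(\psi_0/u_0^\circ)u^\circ$ preserves these properties and makes $\psi_0=0$.

**(5) The auction**

Put $s=n^{0.55}$, $\Lambda=n^{0.6}$ and $n'=n-n^{0.7}$. Choose $p_0$ to give expected supply $k=-n'u_0^\circ$. At site $z$, choose a regular price $p_z$ with expected demand $\ell_z=n'u_z^\circ-\Lambda$, and a discount price $p_z^-$ with expected demand $\ell_z+2\Lambda$.

For large $n$, all these prices are within $O(n^{-0.3})$ of $p^\circ$. Moreover, $p_z>p_z^->p_z^\circ$ and $p_0^\circ-p_0=\Omega(n^{-0.3})$. Since $\langle p^\circ,u^\circ\rangle=0$,

$$\sum_zp_z^-(\ell_z-s)-p_0(k+s)=\Omega(n^{0.7}). \tag{8}$$

With $a_z=\ell_z+8s$, the regular prices thus form a plan, and $\delta=n^{-\omega(1)}$. Run Immune-MCSA with this plan, and add discounts as follows.

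A buyer is *marginal* if it requests channels at $p_z^-$ but not at $p_z$. Let $u^{-i}$ list the signed totals of the regular requests of the traders other than $i$. Define

$$\zeta^{-i}=\frac{u^{-i}-(-k,\ell_1,\dots,\ell_Z)}{\sqrt n},\qquad\varphi_z(\xi)=\frac12+\frac{\sqrt n\,\psi_z(\xi)}{2\Lambda}.$$

Give each buyer an independent uniform ticket $\rho_i\in[0,1]$. For a buyer $i$ at site $z$, let $E_i$ be the event that:

- (E1) no trader is marked, and $\sqrt n\,\|\zeta^{-i}\|_\infty\le s/2$;
- (E2) $\rho_i\le\varphi_z(\zeta^{-i})$;
- (E3) at every site $z'$, the marginal buyers $j\ne i$ with $\rho_j\le\varphi_{z'}(\zeta^{-i})$ request at most $2\Lambda\varphi_{z'}(\zeta^{-i})+n^{0.4}$ units in total.

On $E_i$, buyer $i$ receives the discount with a probability, chosen in part (6), that depends only on the other reports. A discounted buyer trades its whole request at $p_z^-$. No trader's price or cap depends on its own report, so the auction is truthful and individually rational.

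Suppose that some discount is given. By (E1), conditions (G1) and (G2) hold for every trader with $\gamma=0$. By Lemma 1, all caps equal $D$. All regular totals are within $s$ of their means, so (8) gives budget balance.

The allocation changes only if a marginal buyer is discounted. All marginal buyers have the same vector $\zeta^{-i}$, which we call $\xi$. By (E2) and (E3), coordinatewise,

$$u\le n'u^\circ+\sqrt n\,(\xi+\psi(\xi))+O(n^{0.4}).$$

By (a), each binding constraint has slack $\Omega(\sqrt n)$. Every other constraint has slack $\Omega(n)$. Hence (6) holds and the channels can be reassigned without interference.

**(6) Exact immunity**

A trader's *status* consists of its requests at its one or two prices. Let $f_i$ be the probability of $E_i$ given the other statuses. Let $q$ be a function of those statuses of degree at most $t-1$.

Every possible status has probability $\Omega(n^{-0.4})$. By the Hoeffding decomposition, $q$ is a signed sum of $n^{O(1)}$ of its conditional expectations on at most $t-1$ coordinates. Therefore

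$$\|q\|_\infty\le n^{O(1)}\mathbb E|q|. \tag{9}$$

Condition (E1) fails with probability $n^{-\omega(1)}$, and when it holds, $\varphi_z(\zeta^{-i})=1/2+o(1)$. Except with probability $n^{-\omega(1)}$, the number of zero regular requests at each site is also within $s$ of its mean. Given such regular requests, the sum in (E3) has independent bounded terms and mean $2\Lambda\varphi_{z'}(\zeta^{-i})+O(\Lambda s/n)$. By Bernstein's inequality, (E3) then fails with probability $n^{-\omega(1)}$. Together with (9), this gives

$$\mathbb E\big[|q|\,|f_i-\varphi_z(\zeta^{-i})|\big]+\mathbb E\big[|q|\,\mathbf 1\{f_i<1/4\}\big]\le n^{-\omega(1)}\mathbb E|q|. \tag{10}$$

We next show that, uniformly in $q$,

$$\big|\mathbb E[q(\psi_z(\zeta^{-i})-\mu_z)]\big|\le o(1)\,\mathbb E|q|. \tag{11}$$

For each class and each possible nonzero regular request, count the traders other than $i$ who make it. Let $X_n$ list these counts, centered and divided by $\sqrt n$. By symmetry, $\mathbb E[q\mid X_n]$ is a polynomial $q_n(X_n)$ of degree at most $t-1$, because products of indicators become products of falling factorials. Also $\mathbb E|q_n(X_n)|\le\mathbb E|q|$. The vector $X_n$ converges, with all moments, to a nondegenerate Gaussian $X$. The limit $\zeta$ of $\zeta^{-i}$ is a linear function of $X$.

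If (11) fails along a sequence, normalize the coefficient vectors of the $q_n$ and pass to a limit polynomial $q_\infty\ne0$. Then $\mathbb E|q_\infty(X)|>0$. But $\mathbb E[q_\infty(X)\mid\zeta]$ has degree at most $t-1$, so (b) gives $\mathbb E[q_\infty(X)(\psi_z(\zeta)-\mu_z)]=0$. This contradiction proves (11).

By (10) and (11), Lemma 4 applies with

$$f=-f_i,\qquad g=\mathbf 1\{f_i\ge1/4\},\qquad c=-\frac12-\frac{\sqrt n\,\mu_z}{2\Lambda},$$

and with error $\epsilon_n=o(\sqrt n/\Lambda)$. It gives an immune function $f_i-4\epsilon_n\eta g$, which lies between $0$ and $f_i$ for large $n$. Grant the discount on $E_i$ so that its probability, given the other statuses, equals this function.

The probabilities of caps below $D$ are immune by Theorem 3, and a discount implies cap $D$. So the joint distribution of each trader's price and cap is immune, and the auction is $t$-cartel-proof.

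**(7) The loss**

A buyer at site $z$ is discounted with probability $1/2+\sqrt n\,\mu_z/(2\Lambda)-2\epsilon_n$, independently of its type. Hence

$$\mathbb Eu=n'u^\circ+\sqrt n\,\mu+o(\sqrt n).$$

Except with probability $n^{-\omega(1)}$, only traders within $O(n^{-0.3})$ of their competitive price have $x_i\ne x_i^\circ$. The sum in (4) is therefore $O(n^{0.4})$. By (c), the loss is at most $(c_t+\epsilon+o(1))\sqrt n$. Since $\epsilon$ was arbitrary, the proof is complete. □

## V. RELATED WORKS

The designs in [1]–[3] address misreporting by one trader. MUDA and MIDA [6], [7] are asymptotically efficient multi-unit double auctions without priors, but they treat neither reuse nor side payments. Step III adapts their idea of serving queues at fixed prices.

The restrictions imposed by side payments under full information are due to Schummer [5] and to Goldberg and Hartline [4], who also introduced collusion resistance that holds with high probability. Lemma 5 is a counterpart of these restrictions for cartels that know only their own types. Zhou, Sala and Zheng [8] study collusion in single-sided spectrum auctions. Che and Kim [9] and Safronov [10] obtain Bayesian collusion resistance without requiring dominant strategies and ex-post participation. Other designs let cartels declare themselves [11] or use side information about membership [12].

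The closest earlier construction is due to Wu, Shi and Chung [13]. They use a linear program to make a blockchain miner's expected revenue exactly insensitive to $O(\sqrt{h/\log h})$ strategic bids, given $h$ honest users. We apply this kind of exact cancellation to every trader's allocation under limited supply. Papers [13] and [14] prove impossibility results for coalitions with two buyers and limited supply. Their coalitions include the platform and their sets of bidders are open, so those results do not apply here.

Correlation-immune functions go back to Siegenthaler [15]. Lemma 4 is a variant of the duality between approximate resilience and $L_1$ polynomial approximation of Dachman-Soled et al. [16]. The quadrature bound is classical [17], and nonnegative polynomials like the one in Theorem 5 are used in coding theory to bound the covering radius [18].

## VI. CONCLUSIONS AND FUTURE WORKS

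With sealed bids and known independent priors, an economic-robust multi-channel double auction can resist cartels with side payments exactly. The cost is unused spectrum. Extra demand from one member cannot come at the expected expense of another, so it must be met from spare capacity. Theorem 6 gives the cost of that capacity in regular markets, and shows that individual rationality and budget balance add nothing at order $\sqrt n$.

Three questions remain. The functions $\eta$ come from linear programs that can be exponentially large, and we do not know how to compute them efficiently for general priors. For $t=2$, the loss in the uniform one-channel market lies between $\Omega(\sqrt{n/\ln n})$ and $o(\sqrt n)$, and its exact order is open. Finally, our exact guarantee depends on the priors, and it would be useful to determine its cost when it must hold for a family of priors.
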